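# ORDERS OF CONVERGENCE OF THE SECANT METHOD FROZEN AT COORDINATE TIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros and George proposed a secant method for systems that keeps its previous divided difference whenever two successive iterates share a coordinate. We determine the orders this method can have, in exact arithmetic, at regular zeros of polynomial systems of unrestricted dimension and degree, with rational coefficients and starting points. The finite R-orders are precisely the numbers $p\ge1$ that are lower limits of computable sequences of rationals. Each of them is attained, for a suitable system, from almost every starting pair near the zero. In some fixed dimension and bounded degree, it is undecidable whether the convergence from almost every such pair is linear or of order greater than two. On the other hand, near a regular zero of any one real-analytic system the orders omit an interval $(1,p_0)$. This gap can disappear for $C^\infty$ systems.

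2020 *Mathematics Subject Classification*: 65H10, 03D35, 03D78.

*Key words and phrases*: divided difference, frozen secant method, R-order, counter machine, limit-computable number.

## 1. Introduction

We consider the equation
$$F(x)=0, \tag{1.1}$$
where $F$ maps an open subset of $\mathbb R^k$ into $\mathbb R^k$. A zero $x_*$ is *regular* if $F'(x_*)$ is invertible. We use the maximum norm and write $U(x,r)$ for its open balls.

Derivative-free methods for (1.1) commonly replace $F'$ by the matrix
$$[a,b;F]_{ij}=\frac{F_i(a_1,\dots,a_j,b_{j+1},\dots,b_k)-F_i(a_1,\dots,a_{j-1},b_j,\dots,b_k)}{a_j-b_j}. \tag{1.2}$$
It cannot be formed if $a_j=b_j$ for some $j$. We then say that the pair $(a,b)$ is *tied*. Argyros and George [1] deal with ties by reusing the last available matrix.

**Description of the method.** Starting from an untied pair $(x_{-1},x_0)$, put
$$x_{n+1}=x_n-A_n^{-1}F(x_n),\qquad
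A_n=\begin{cases}A_{n-1}&\text{if }(x_{n-1},x_n)\text{ is tied},\\ [x_{n-1},x_n;F]&\text{otherwise}.\end{cases} \tag{1.3}$$
We speak of a *tie* or an *update* at $n$, respectively. Arithmetic is exact throughout.

The *R-order* [9] of a sequence $x_n\to x_*$ is
$$p=\liminf_{n\to\infty}\big|\log\|x_n-x_*\|\big|^{1/n}\in[1,\infty], \tag{1.4}$$
where $|\log0|=\infty$. We call the order *exact* if the lower limit is a limit. The convergence is *exactly linear* if $\gamma_1^n\le\|x_n-x_*\|\le\gamma_2^n$ for large $n$, with $0<\gamma_1\le\gamma_2<1$.

Our question is which orders method (1.3) can have at a regular zero. For smooth $F$, the following is known.

- If the matrix is updated at every step, the order is at least $\phi=(1+\sqrt5)/2$ [9].
- If it is updated every $m$ steps, the order per cycle is at least $(m+\sqrt{m^2+4})/2$ [10, 12].
- For method (1.3), the convergence estimates in [1] are linear. The order is discussed there only for the two extreme cases, in which the matrix is never renewed or always renewed.

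These results concern update times given in advance. In (1.3) the iterates select the update times, and this turns out to change the answer completely. We prove the following.

- For polynomial systems of arbitrary dimension and degree, with rational coefficients and starting points, the finite R-orders at regular zeros are exactly the numbers $p\ge1$ that are lower limits of computable sequences of rationals. The finite exact orders are the numbers $p\ge 1$ that are limits of such sequences. Each value occurs, for a suitable system, from almost every nearby starting pair (Theorem 4.2). For instance, there is a system on which the order is almost always exactly $\pi/2$.
- No algorithm distinguishes the polynomial systems with generically linear convergence from those with generic order greater than two (Corollary 4.3).
- Near a regular zero of a real-analytic system, a sufficiently long run of ties never ends. As a result, the orders omit an interval $(1,p_0)$ depending on the system and the zero (Theorem 2.2). Both statements can fail for $C^\infty$ systems (Example 5.2).

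The polynomial systems we construct are large and special. Proposition 2.3 gives a condition on $F''(x_*)$, satisfied in general position, under which ties almost never occur.

Several ideas come from elsewhere. Simulating Minsky's counter machines [7] is a standard way to prove undecidability for piecewise defined dynamics; see, e.g., [3]. The undecidability of the global convergence set of Newton's method in the real-number model [4] is a result of a different kind, since our iterates stay in a ball where convergence is guaranteed. Hochman and Meyerovitch [6] characterized the values of another dynamical invariant, entropy, by a computability property. Bell, Diller and Jonsson [2] found a rational map whose degree growth rate is transcendental. That the particular form of (1.2) can affect the order of a method is shown in [5]. The ascending chain argument in Theorem 2.2 is of the type studied in [8]. We know of no earlier description of the orders of (1.3).

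Section 2 contains the local analysis. In Section 3 we make method (1.3) simulate a counter machine, and in Section 4 we determine its orders. Section 5 gives two planar examples.

## 2. Local convergence analysis

We use the following conditions.

$(\mathcal H_1)$ $F$ is of class $C^2$ near a regular zero $x_*$.

$(\mathcal H_2)$ $F$ is real-analytic near $x_*$.

In proofs we extend (1.2) to tied pairs by writing its $j$th column as
$$\int_0^1\partial_jF\big(a_1,\dots,a_{j-1},b_j+t(a_j-b_j),b_{j+1},\dots,b_k\big)\,dt. \tag{2.1}$$
The extension is polynomial or analytic when $F$ is, and it satisfies $[a,b;F](a-b)=F(a)-F(b)$. Method (1.3) itself never uses it at a tied pair. In the proofs of this section we take $x_*=0$.

The first lemma collects standard estimates.

**Lemma 2.1.** *Under $(\mathcal H_1)$ there is $C>0$ such that, for all sufficiently small $r>0$ and all untied starting pairs in $U(x_*,r)$, method (1.3) is well defined and*
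$$\|x_{n+1}-x_*\|\le Cr\|x_n-x_*\|\le\tfrac12\|x_n-x_*\|,\qquad n\ge0. \tag{2.2}$$
*If there are infinitely many updates, the convergence is Q-superlinear. If moreover successive updates are at most $N$ steps apart, the R-order is at least $\phi^{1/N}$.*

*Proof.* By (2.1), $[u,v;F]=F'(0)+O(\|u\|+\|v\|)$, so these matrices have bounded inverses near $0$. Since $F(x)=[x,0;F]x$, we get
$$\|x-[u,v;F]^{-1}F(x)\|\le C\max\{\|u\|,\|v\|,\|x\|\}\,\|x\|. \tag{2.3}$$
This gives (2.2) and the superlinear convergence.

Let $0=n_0<n_1<\cdots$ be the update times, and put $\delta_j=C\|x_{n_j}\|\le1/2$. By (2.2) and (2.3), $\delta_{j+1}\le\delta_j\delta_{j-1}$ for $j\ge1$. Hence $|\log\delta_j|\ge c\phi^j$ for some $c>0$. The last assertion follows from $n_j\le jN$. ∎

For analytic systems, the length of a temporary freeze is bounded.

**Theorem 2.2.** *Under $(\mathcal H_1)$ and $(\mathcal H_2)$ there are $r>0$ and $N\ge1$ such that every sequence (1.3) started in $U(x_*,r)$ has the following properties.*

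(i) *If there are ties at $N$ consecutive indices, then there are ties at all later indices.*

(ii) *Either the convergence is exactly linear, or the R-order is at least $p_0=\min\{\phi^{1/N},2^{1/k}\}>1$.*

*Proof.* (i) For matrices $B$ near $B_*=F'(0)^{-1}$ and $x$ near $0$, put
$$\Phi(B,x)=(B,x-BF(x)),\qquad h_0(B,x)=\prod_{i=1}^k(BF(x))_i,\qquad h_j=h_0\circ\Phi^j .$$
The map $\Phi$ fixes $(B_*,0)$. Since $x-BF(x)=(I-B[x,0;F])x$, it maps every sufficiently small product $V$ of balls about $B_*$ and $0$ into itself.

The ring of convergent real power series in finitely many variables is Noetherian [11]. Hence there is $N\ge1$ such that $h_N=\sum_{j<N}g_jh_j$ on some such $V$, with $g_j$ analytic. Composing with powers of $\Phi$ gives
$$h_{N+m}=\sum_{j<N}(g_j\circ\Phi^m)\,h_{j+m}\quad\text{on }V,\qquad m\ge0. \tag{2.4}$$

Choose $r$ so small that Lemma 2.1 applies and $(A_n^{-1},x_n)$ always lies in $V$. Ties at $n+1,\dots,n+N$ mean that $h_0,\dots,h_{N-1}$ vanish at $(A_n^{-1},x_n)$. By (2.4), all $h_j$ vanish there. By induction, all later pairs are tied.

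(ii) If there are infinitely many updates, they are at most $N$ steps apart by (i), and Lemma 2.1 applies.

Otherwise $x_{n+1}=G(x_n)$ for $n\ge m$, where $G(x)=x-BF(x)$ with $B$ fixed. We may assume that no $x_n$ with $n\ge m$ is zero. Put $J=G'(0)^k$. Then $\mathbb R^k=\ker J\oplus\operatorname{im}J$, and $J$ is invertible on $\operatorname{im}J$. Decompose $x_{m+jk}=a_j+b_j$ accordingly, and let $t_j=\max\{\|a_j\|,\|b_j\|\}$. Taylor's formula for $G^k$ gives constants $c,C'>0$ with
$$\|a_{j+1}\|\le C't_j^2,\qquad \|b_{j+1}\|\ge2c\|b_j\|-C't_j^2 .$$
Increasing $m$, we may assume that $C't_j\le c$ for all $j$.

If $\|b_j\|\ge\|a_j\|$ for some $j$, then $\|b_{j+1}\|\ge c\|b_j\|\ge\|a_{j+1}\|$. By induction the $t_j$ have a geometric lower bound, and (2.2) shows that the convergence is exactly linear. If there is no such $j$, then $t_{j+1}=\|a_{j+1}\|\le C't_j^2$ for all $j$, and the R-order is at least $2^{1/k}$. ∎

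The next result shows that ties on a set of positive measure require special structure.

**Proposition 2.3.** *Assume $(\mathcal H_1)$ and $(\mathcal H_2)$, and suppose that the equation $F''(x_*)(z,z)=2F'(x_*)z$ has a solution $z\in\mathbb C^k$ with no zero coordinate. Then for almost every starting pair near $x_*$ no tie occurs.*

*Proof.* Multiplying $F$ by a constant invertible matrix does not change the iterates. So let $F(x)=x+W(x)+O(\|x\|^3)$, where $W$ is quadratic and $W(z)=z$. Obtain $\widetilde W(u,v)$ from $W$ by replacing each monomial $x_ix_j$, $i\le j$, with $u_iv_j$. By (2.1), also for complex arguments,
$$v-[u,v;F]^{-1}F(v)=\widetilde W(u,v)+O\big(\|v\|(\|u\|+\|v\|)^2\big).$$

Iterate this step without freezing. From the pair $(tz,t^2z)$ we get iterates whose leading terms as $t\to0$ are $t^3z,t^5z,t^8z,\dots$. Thus no coordinate of $x_n-x_{n-1}$ vanishes identically as an analytic function of the starting pair. The real zero sets of these countably many functions have measure zero. Off their union, (1.3) coincides with the unfrozen iteration. ∎

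**Remark 2.4.** The complex quadratic maps $W$ having a fixed point with no zero coordinate form a constructible set. By the implicit function theorem, this set contains a neighbourhood of $W(z)=(z_1^2,\dots,z_k^2)$. Hence it contains all $W$ outside an algebraic hypersurface.

## 3. Convergence analysis for a family of polynomial systems

We say that a property holds *generically near $0$* if there are $r>0$ and a nonzero polynomial $\Delta$ such that it holds for all starting pairs in $U(0,r)$ with $\Delta(x_{-1},x_0)\ne0$.

We first show that every polynomial divided difference of the identity map is a restriction of (1.2) for a larger system. The linear forms that detect ties can be prescribed as well.

**Lemma 3.1.** *Let $E$ be a finite-dimensional real space with a fixed basis, and let all the following data be rational. Let $L(u,v)$ be a linear operator on $E$, polynomial in $u,v\in E$, with*
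$$L(u,v)(u-v)=u-v .$$
*Let $E'\subseteq E$ be a subspace containing the range of every $L(u,v)-I$, and let $\Lambda:E\to\mathbb R^s$ be linear and injective. Put $k=4s$ and $\iota h=(\Lambda h,\Lambda h,\Lambda h,\Lambda h)$. Then one can construct a polynomial map $F:\mathbb R^k\to\mathbb R^k$ with rational coefficients such that $F(0)=0$, $F'(0)=I$, and*
$$F(\iota h)=\iota h,\qquad [\iota u,\iota v;F]\,\iota h=\iota L(u,v)h\qquad(u,v,h\in E). \tag{3.1}$$
*Moreover, whenever $[a,b;F]$ is invertible, $x-[a,b;F]^{-1}F(x)\in\iota E'$ for all $x\in\mathbb R^k$.*

*Proof.* Regard $K=L-I$ as a polynomial in $w=u-v$ and $v$. Write $K=\sum_jK_j$, with $K_j$ homogeneous of degree $j$ in $w$, and let $\partial_h$ denote differentiation with respect to $w$ in the direction $h$. From $K_jw=0$ we get $(\partial_hK_j)w=-K_jh$. Euler's identity gives $\partial_wK_j=jK_j$. As in the usual proof of the exactness of the Koszul complex, put
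$$\Omega(u,v;y,h)=\sum_j\frac{(\partial_yK_j)h-(\partial_hK_j)y}{j+1}.$$
This expression is bilinear and alternating in $(y,h)$, has values in $E'$, and satisfies
$$\Omega(u,v;u-v,h)=K(u,v)h .$$

Let $\pi$ be a rational left inverse of $\Lambda$. For $x=(X_0,X_1,X_2,X_3)\in(\mathbb R^s)^4$, define
$$\Psi(x)=\Omega(\pi X_0,\pi X_3;\pi X_1,\pi X_2),\qquad F(x)=x+\iota\Psi(x).$$
The map $\Psi$ has no constant or linear terms, and it vanishes when $X_1=X_2$. So $F(0)=0$, $F'(0)=I$ and $F\circ\iota=\iota$.

In a column of $[\iota u,\iota v;\Psi]$, the earlier variables are taken from $\iota u$ and the later ones from $\iota v$. The columns belonging to $X_0$ and $X_3$ therefore vanish, because $X_1=X_2$ there. The columns belonging to $X_1$ are those of the linear map $X_1\mapsto\Omega(u,v;\pi X_1,v)$. Those belonging to $X_2$ are the columns of $X_2\mapsto\Omega(u,v;u,\pi X_2)$. Hence
$$[\iota u,\iota v;\Psi]\,\iota h=\Omega(u,v;h,v)+\Omega(u,v;u,h)=K(u,v)h,$$
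which proves (3.1).

Finally, the equation $[a,b;F](x^+-x)=-F(x)$ can be written as
$$x^+=-\iota\big(\Psi(x)+[a,b;\Psi](x^+-x)\big),$$
so $x^+\in\iota E'$. ∎

**Machines.** A *machine* has $\kappa\ge1$ registers and a finite set $Q$ of states, including a halting state $q_\infty$. It starts from a configuration $(q_0,c_0)\in Q\times\mathbb N^\kappa$, where $0\in\mathbb N$. To each $q\ne q_\infty$ and $\varepsilon\in\{0,1\}$ it assigns an *instruction* $(q',M,m)$, where $q'\in Q\setminus\{q\}$, $M\in\mathbb Z^{\kappa\times\kappa}$ and $m\in\mathbb Z^\kappa$.

In a configuration $(q_j,c_j)$ with $q_j\ne q_\infty$, the *outcome* is $\varepsilon_j=1$ if the first entry of $c_j$ is zero, and $\varepsilon_j=0$ otherwise. The instruction assigned to $(q_j,\varepsilon_j)$ then gives
$$(q_{j+1},c_{j+1})=(q',Mc_j+m).$$
We require $c_j\in\mathbb N^\kappa$ throughout the run.

A step may in effect test any register or constant, since the preceding instruction can load it into a reserved first register. The requirement $q'\ne q$ can be met by adding a parity bit to the nonhalting states. Thus every ordinary counter program, built from unit increments, unit decrements and zero tests, is a machine. Such programs compute all computable functions, and there is one whose halting is an undecidable property of $c_0$ [7].

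Fix an integer $N\ge5$ and an even integer $d\ge4$, and put $\ell(0)=3$, $\ell(1)=N$. In the next theorem, a machine step with outcome $\varepsilon$ is carried out by $\ell(\varepsilon)$ iterations with one matrix.

**Theorem 3.2.** *From a machine and the numbers $N,d$ one can construct a polynomial map $F:\mathbb R^k\to\mathbb R^k$ with rational coefficients, $F(0)=0$ and $F'(0)=I$, such that generically near $0$ method (1.3) converges to $0$ and the following statements hold.*

(i) *If the machine halts, the convergence is exactly linear.*

(ii) *If it does not halt, put $n_j=3+\sum_{i<j}\ell(\varepsilon_i)$. The updates at indices $n\ge3$ occur exactly at the $n_j$, and*
$$\log\big|\log\|x_n\|\big|=\sum_{i<j}\log\big(d(2\ell(\varepsilon_i)-1)\big)+O(1),\qquad n_j<n\le n_{j+1}, \tag{3.2}$$
*as $j\to\infty$, with a constant depending on the starting pair.*

*The dimension $k$ and a bound for $\deg F$ do not depend on $c_0$.*

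*Proof.* **Step 1: The space and the rules.** Let $E$ have the basis formed by vectors $f_{-1},f_0,\dots,f_3$, vectors $e_{q,i}$ ($q\in Q$, $1\le i\le N$), and the standard basis of $\mathbb R^\kappa$. Write $h_a$ for the coordinate of $h\in E$ along a basis vector $a$, and $h_{\rm reg}$ for its component in $\mathbb R^\kappa$. Let $E_1$ be the span of the $e_{q,1}$. For basis vectors $a,b,g$ put
$$\omega_{a,b}(u,v)=u_av_b-u_bv_a,\qquad
\omega_{a,b,g}(u,v,h)=\det\begin{pmatrix}u_a&v_a&h_a\\u_b&v_b&h_b\\u_g&v_g&h_g\end{pmatrix}.$$

A *rule* is one of the following tuples $\rho=(a,b,q',M,m)$:

- the initial rule $(f_2,f_3,q_0,0,c_0)$;
- for each $q\ne q_\infty$ and $\varepsilon\in\{0,1\}$, the tuple $(e_{q,\ell(\varepsilon)-1},e_{q,\ell(\varepsilon)},q',M,m)$, where $(q',M,m)$ is the instruction assigned to $(q,\varepsilon)$.

We call $q'$ the *target* of $\rho$. Since $N\ge5$, the sets $\{a,b\}$ of different rules are disjoint. Let $\chi_i=1$ for $i\in\{3,N\}$ and $\chi_i=0$ otherwise. To each rule we attach the following polynomials in $(u,v)$:
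$$\tau_\rho=\omega_{a,b}(u,v),\qquad w_\rho=u_aMv_{\rm reg}+\tau_\rho m,$$
$$s_{\rho,i}=\begin{cases}\tau_\rho e_{q',i+1}+\chi_{i+1}w_\rho,&q'\ne q_\infty,\\ \tau_\rho e_{q_\infty,1},&q'=q_\infty,\end{cases}\qquad 1\le i<N .$$

**Step 2: The system.** Define operators $T=T(u,v)$ and $S=S(u,v)$ by
$$Th=\sum_{l=1}^3\omega_{f_{l-2},f_{l-1}}(u-v,h)\,f_l+\sum_\rho\tau_\rho^{d-1}\omega_{a,b}(u-v,h)\,e_{q',1},$$
$$Sh=\sum_\rho\tau_\rho^{d-2}\sum_{i=1}^{N-1}\omega_{a,b,e_{q',i}}(u,v,h)\,s_{\rho,i}.$$
The operator $T$ maps each space in the chain
$$E\supset\langle f_1,f_2,f_3\rangle+E_1\supset\langle f_2,f_3\rangle+E_1\supset\langle f_3\rangle+E_1\supset E_1\supset\{0\}$$
into the next, so $T^5=0$. Also $T(u-v)=0$ and $Su=Sv=0$. Therefore
$$L=(I+S+\dots+S^{N-1})(I+T+\dots+T^4)$$
satisfies $L(u-v)=u-v$ and $L(v-Tv)=v$. Whenever $L$ is invertible, it follows that
$$v-L^{-1}v=Tv=\sum_{l=1}^3\omega_{f_{l-2},f_{l-1}}(u,v)\,f_l+\sum_\rho\tau_\rho^d\,e_{q',1}. \tag{3.3}$$

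Let the components of $\Lambda$ be the forms
$$\lambda_1(h)=\sum_{l=-1}^2h_{f_l}+\sum_q\big(h_{e_{q,2}}+h_{e_{q,N-1}}\big),$$
$$\lambda_2(h)=\sum_{l=-1}^3h_{f_l}+\sum_qh_{e_{q,N}}+(h_{\rm reg})_1,$$
and $\mu_g(h)=h_g+\sum_ah_a$, where $g$ and $a$ run over the basis. The forms $\mu_g$ are linearly independent, so $\Lambda$ is injective. If $h$ has nonnegative coordinates, then
$$\|h\|_1\le\mu_g(h)\le2\|h\|_1. \tag{3.4}$$

Let $F$ be given by Lemma 3.1 with $E'=\{h:h_{f_0}=0\}$. The vector $c_0$ enters only through the coefficients, which gives the last assertion of the theorem.

For starting pairs in a small ball $U(0,r)$, Lemma 2.1 shows that the method is well defined and converges to $0$. By Lemma 3.1,
$$x_n=\iota z_n,\qquad z_n\in E',\qquad n\ge1 .$$
For $n\ge2$ there is a tie at $n$ exactly when one of the forms $\lambda_1,\lambda_2,\mu_g$ takes equal values at $z_{n-1}$ and $z_n$. If there is an update at $n\ge2$, then $L(z_{n-1},z_n)$ is invertible by (3.1), and until the next update the iteration is
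$$z\mapsto z-L(z_{n-1},z_n)^{-1}z .$$
Using (2.2), we take $r$ so small that $|\omega_{f_2,f_3}(z_2,z_3)|<1$ and
$$\|z_{n+1}\|_1\le\tfrac13\|z_n\|_1,\qquad n\ge1. \tag{3.5}$$

**Step 3: The first three iterations.** We say that $(u,v)$ *encodes* the configuration $(q,c)$ *with size* $\tau\ne0$ if:

$(\mathcal E_1)$ $\lambda_1(v)=0$, and $\omega_{f_{l-2},f_{l-1}}(u,v)=0$ for $l=1,2,3$;

$(\mathcal E_2)$ some rule $\rho$ with target $q$ has $\tau_\rho=\tau$ and $w_\rho=\tau c$, while $\tau_{\rho'}=0$ for all other rules $\rho'$.

Suppose there are no ties at $0,1,2,3$. Both $z_1$ and $z_2$ have zero $f_0$-coordinate, so (3.3) gives
$$z_3\in\langle f_3\rangle+E_1. \tag{3.6}$$
Hence $(z_2,z_3)$ satisfies $(\mathcal E_1)$, and $\tau_\rho(z_2,z_3)=0$ for every rule except possibly the initial one. Thus $(z_2,z_3)$ encodes $(q_0,c_0)$ with size $\tau_0=\omega_{f_2,f_3}(z_2,z_3)$, provided that $\tau_0\ne0$.

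These provisos hold generically. To see this, compute $x_1,x_2,x_3$ without freezing, using (2.1), and consider
$$\tau_0\prod_{n=0}^3\prod_{i=1}^k(x_n-x_{n-1})_i .$$
This is a rational function of the starting pair, with a denominator that does not vanish on $U(0,r)^2$. For the pair $(\iota(tf_{-1}),\iota(t^2f_0))$ with small $t>0$, formula (3.3) gives
$$z_1=t^3f_1,\qquad z_2=t^5f_2,\qquad z_3=t^8f_3,\qquad\tau_0=t^{13}.$$
None of the forms $\lambda_1,\lambda_2,\mu_g$ takes equal values at two successive vectors among $tf_{-1},t^2f_0,z_1,z_2,z_3$. So the rational function is not identically zero. We let $\Delta$ be its numerator, and assume from now on that $\Delta(x_{-1},x_0)\ne0$.

**Step 4: One step of the machine.** Suppose there is an update at $n\ge3$, and that $(u,v)=(z_{n-1},z_n)$ encodes $(q,c)=(q_j,c_j)$ with size $\tau$. Let $a,b$ be the first two entries of the rule in $(\mathcal E_2)$. By (3.3),
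$$z_{n+1}=\tau^de_{q,1}.$$
Since $\lambda_1(z_n)=\lambda_1(z_{n+1})=0$, there is a tie at $n+1$.

Put $Y=\langle e_{q,1},\dots,e_{q,N}\rangle\oplus\mathbb R^\kappa$. Every instruction changes the state, so $h_a=h_b=0$ for $h\in Y$. Consequently,
$$Th=0,\qquad\omega_{a,b,e_{q,i}}(u,v,h)=\tau h_{e_{q,i}}\qquad(h\in Y). \tag{3.7}$$

*Case 1: $q=q_\infty$.* By (3.7), $Se_{q,1}=\tau^de_{q,1}$. Hence $Le_{q,1}=\sigma e_{q,1}$, where $\sigma=\sum_{i=0}^{N-1}\tau^{di}>1$. As $\lambda_1(e_{q,1})=0$, all later pairs are tied, and
$$z_{n+1+i}=(1-1/\sigma)^i\,\tau^de_{q,1},\qquad i\ge0 .$$
The convergence is exactly linear.

*Case 2: $q\ne q_\infty$.* By (3.7),
$$Se_{q,i}=\tau^d(e_{q,i+1}+\chi_{i+1}c),\qquad 1\le i<N,$$
while $S$ annihilates $e_{q,N}$ and $\mathbb R^\kappa$. Thus $Y$ is invariant, $S^N=0$ on $Y$, and $I-L^{-1}=S$ on $Y$. For $1\le i\le N$, as long as there are ties at $n+1,\dots,n+i-1$, we obtain
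$$z_{n+i}=\tau^{di}(e_{q,i}+\chi_ic). \tag{3.8}$$
These vectors are nonzero and nonnegative. By (3.4) and (3.5), no $\mu_g$ takes equal values at two successive ones. The other two forms behave as follows:

- $\lambda_1(z_{n+i})\ne0$ exactly for $i=2$ and $i=N-1$;
- $\lambda_2(z_{n+i})\ne0$ exactly for $i=N$ and, when $\varepsilon_j=0$, for $i=3$.

So there is a tie at $n+2$. If $\varepsilon_j=0$, both forms change from $i=2$ to $i=3$, and there is an update at $n+3$. If $\varepsilon_j=1$, then $\lambda_2$ produces ties up to $n+N-1$. Both forms change from $i=N-1$ to $i=N$, and there is an update at $n+N$.

In either event the next update is at $n+\ell$, where $\ell=\ell(\varepsilon_j)$. It uses the pair
$$z_{n+\ell-1}=\tau^{d(\ell-1)}e_{q,\ell-1},\qquad z_{n+\ell}=\tau^{d\ell}(e_{q,\ell}+c).$$
This pair satisfies $(\mathcal E_1)$. The only rule with $\tau_\rho\ne0$ is the one belonging to $(q_j,\varepsilon_j)$, and for it
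$$\tau_\rho=\tau^{d(2\ell-1)},\qquad w_\rho=\tau_\rho(Mc+m).$$
The pair therefore encodes $(q_{j+1},c_{j+1})$ with size $\tau^{d(2\ell-1)}$.

**Step 5: Conclusion.** Steps 3 and 4 give (i) by induction. If the machine does not halt, they give the update times $n_j$ and sizes $\tau_j$ with
$$\big|\log|\tau_j|\big|=\big|\log|\tau_0|\big|\prod_{i<j}d(2\ell(\varepsilon_i)-1)\ge20^j\big|\log|\tau_0|\big|,\qquad 0<|\tau_0|<1.$$
The machine uses finitely many affine maps, so $\log(1+\|c_j\|)=O(j)$. By (3.8),
$$\log\|x_{n_j+i}\|=di\log|\tau_j|+O(j),\qquad 1\le i\le\ell(\varepsilon_j).$$
This proves (3.2). ∎

**Remark 3.3.** The behaviour of these systems is caused entirely by the freezing rule. If ties are instead resolved by the partial derivatives in (2.1), then (3.6) and (3.3) give $z_4\in E_1$ and $z_5=0$. So that version of the secant method finds the zero within five steps from every sufficiently close starting pair.

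## 4. Orders of convergence

By (3.2), the order is determined by the frequencies
$$\beta_j=(\varepsilon_0+\dots+\varepsilon_{j-1})/j .$$
The following lemma lets us prescribe their limits.

**Lemma 4.1.** *Let $H\ge2$ be an integer, and let $\{\gamma_s\}$ be a computable sequence of rationals in $[0,1-1/H]$. There is a nonhalting machine for which $\{\beta_j\}$ has the same lower and upper limits as $\{\gamma_s\}$.*

*Proof.* We can compute $P_s,R_s\in\mathbb N$ with
$$P_s+R_s\ge s,\qquad\gamma_s=\frac{(H-1)P_s}{H(P_s+R_s)} .$$
Take an ordinary counter program that starts with empty registers and produces these pairs in turn. It announces each pair by entering a designated state while holding the pair in two designated registers.

Our machine has, in addition, a register counting its own steps, a waiting register, two registers $P,R$, and auxiliary registers, all initially zero. It works in *rounds*, each consisting of three parts.

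1. If the waiting register is positive, decrease it by one. Otherwise perform one instruction of the program. If that instruction makes an announcement, copy the announced pair into $(P,R)$ and the step count into the waiting register.
2. Run $P$ times a loop of $H$ steps. One step tests and decreases a positive loop counter, and the other $H-1$ steps test the constant $0$.
3. Run $R$ times the same loop with the constant $1$ in place of $0$.

Copying is affine and takes one step. A round therefore has $H(P+R)+O(1)$ steps, of which $(H-1)P+O(1)$ have outcome $1$.

Call the rounds that use the $s$th announced pair *stage $s$*. Each stage is finite, and the lengths of the rounds tend to infinity. Hence the total length of the first $t$ rounds, divided by $t$, tends to infinity. In round $t$ we have $P+R\le t$, since the program has performed at most $t$ unit instructions. So both the length of the current round and the accumulated $O(1)$ terms are negligible compared with the total number of steps.

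It follows that $\beta_j$ differs by $o(1)$ from the average of the $\gamma_s$, weighted by the number of steps spent so far in each stage. The relative weight of any fixed stage tends to zero. Thus
$$\liminf\gamma_s\le\liminf\beta_j\le\limsup\beta_j\le\limsup\gamma_s .$$

If the $s$th announcement is made at step $j$, then stage $s$ has at least $j$ rounds, and hence at least $sj$ steps. At its end the frequency is therefore $\gamma_s+o(1)$. This turns the two outer inequalities into equalities. ∎

We can now prove the main result.

**Theorem 4.2.** *For a real number $p\ge1$, the following are equivalent.*

(a) *$p$ is the lower limit of a computable sequence of rationals.*

(b) *For some $k$, some polynomial map $F:\mathbb R^k\to\mathbb R^k$ with rational coefficients and some rational starting pair, method (1.3) is well defined and converges to a regular zero with R-order $p$.*

(c) *For some $k$, there is a polynomial map $F:\mathbb R^k\to\mathbb R^k$ with rational coefficients, $F(0)=0$ and $F'(0)=I$, such that generically near $0$ method (1.3) converges to $0$ with R-order $p$.*

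*The equivalence remains true with "limit" in (a) and "exact order" in (b) and (c).*

*Proof.* (c)⇒(b). A nonempty open set of starting pairs contains a rational pair.

(b)⇒(a). The iterates are rational and ties can be tested exactly, so $\{F(x_n)\}_{n\ge0}$ is a computable sequence of rational vectors. None of them is zero, because $p<\infty$. At a regular zero,
$$\log\|F(x_n)\|=\log\|x_n-x_*\|+O(1).$$
Compute rationals within $1/n$ of $|\log\|F(x_n)\||^{1/n}$. Their lower limit is $p$, and they converge if the order is exact.

(a)⇒(c). For $p=1$, apply Theorem 3.2 to a machine that halts.

Let $p>1$. Choose an even $d\ge4$ with $(5d)^{1/3}>p$, and then $N\ge5$ with $((2N-1)d)^{1/N}<p$. Put
$$\Theta(\beta)=\exp\frac{(1-\beta)\log(5d)+\beta\log((2N-1)d)}{3(1-\beta)+N\beta},\qquad0\le\beta\le1 .$$
Then $\Theta(1)<p<\Theta(0)$. The exponent is a nonconstant quotient of affine functions with positive denominator. So $\Theta$ is strictly decreasing, and its inverse can be computed to any accuracy.

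For a nonhalting machine we have $n_j=3+j(3(1-\beta_j)+N\beta_j)$. Hence (3.2) yields
$$\big|\log\|x_n\|\big|^{1/n}=\Theta(\beta_j)+o(1),\qquad n_j<n\le n_{j+1}. \tag{4.1}$$

Let $p=\liminf p_s$, with $\{p_s\}$ a computable sequence of rationals. Choose rationals $p',p''$ with
$$\Theta(1)<p'<p<p''<\Theta(0).$$
Replace each $p_s$ by the nearest point of $[p',p'']$. This preserves the lower limit, and also convergence if the sequence converges. Choose an integer $H$ with $\Theta^{-1}(p')<1-1/H$, and compute rationals $\gamma_s\in[0,1-1/H]$ within $1/s$ of $\Theta^{-1}(p_s)$.

Apply Theorem 3.2 to the machine of Lemma 4.1. By (4.1), the R-order is generically
$$\Theta(\limsup\beta_j)=\Theta(\limsup\gamma_s)=\liminf p_s=p .$$
If $\{p_s\}$ converges, so do $\{\gamma_s\}$ and $\{\beta_j\}$, and the order is exact. ∎

The same construction gives an undecidability result.

**Corollary 4.3.** *For some fixed $k$ there is a computable sequence of polynomial maps $F_\nu:\mathbb R^k\to\mathbb R^k$ of bounded degree, with rational coefficients, $F_\nu(0)=0$ and $F_\nu'(0)=I$, having the following property. For each $\nu$, method (1.3) either converges exactly linearly generically near $0$, or has R-order greater than $2$ generically near $0$. No algorithm decides from $\nu$ which case occurs.*

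*Proof.* Take $d=4$, $N=5$ and a counter program with undecidable halting problem, and let $\nu$ enumerate its initial register vectors. If the program halts, Theorem 3.2(i) applies. Otherwise (4.1) gives an R-order of at least $\min\{20^{1/3},36^{1/5}\}>2$. ∎

**Remark 4.4.** (a) The limits and the lower limits of computable rational sequences form the classes $\Delta_2$ and $\Sigma_2$ of Zheng and Weihrauch [13]. Thus the exact orders include all real algebraic numbers $p\ge1$, as well as $e$ and $\pi/2$. They also include noncomputable numbers such as $1+\sum_{\nu\in\mathcal K}2^{-\nu}$, where $\mathcal K$ is the halting set.

(b) The orders in Theorem 4.2 accumulate at $1$, so the number $p_0$ in Theorem 2.2 cannot be chosen independently of the system. The dimension and degree in Theorem 4.2 depend on $p$. We do not determine the set of orders in a prescribed dimension.

## 5. Examples

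The first example shows that ties can occur on an open set of starting pairs for a very simple system. The second shows that Theorem 2.2 needs analyticity.

**Example 5.1.** Let $F(\xi,\eta)=(\xi+\xi^2,\eta)$. Take an untied starting pair with $\xi_{-1},\xi_0$ small and positive and $\eta_0\ne0$. Then $0<\xi_1<\xi_0$, and $\eta_n=0$ for $n\ge1$. The last update is at $n=1$, and
$$\frac{\xi_{n+1}}{\xi_n}=\frac{\xi_0+\xi_1-\xi_n}{1+\xi_0+\xi_1}\longrightarrow\frac{\xi_0+\xi_1}{1+\xi_0+\xi_1}>0 .$$
Adjoining the equation $\eta=0$ to $\xi+\xi^2=0$ has thus reduced the order from $\phi$ to $1$.

**Example 5.2.** Put $n_j=j(j+1)$, $\xi_{-1}=1/4$ and $\xi_0=1/8$, and define
$$\xi_{n+1}=\xi_n\,\frac{\sigma_j-\xi_n}{1+\sigma_j},\qquad\sigma_j=\xi_{n_j-1}+\xi_{n_j},\qquad n_j\le n<n_{j+1}.$$
This is the secant iteration for $\xi+\xi^2$ with updates at the times $n_j$. It satisfies $0<\xi_{n+1}\le\xi_n/2$.

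Every open subset of $\mathbb R$ is the positivity set of a nonnegative $C^\infty$ function. So there is $g\in C^\infty(\mathbb R)$ with $g(0)=0$ such that $g'>0$ on the intervals $(\xi_{n_j-1},\xi_{n_j-2})$, $j\ge1$, and $g'=0$ elsewhere. Let
$$F(\xi,\eta)=(\xi+\xi^2,\ \eta-g(\xi)).$$
Then $F(0)=0$ and $F'(0)=I$. Start (1.3) from $(\xi_{-1},0)$ and $(\xi_0,g(\xi_0))$. This pair is untied because $g(\xi_0)>0$.

Since $n_{j+1}-n_j\ge2$, we have $g(\xi_{n_j-1})=g(\xi_{n_j})$. An update at $n_j$ therefore produces the matrix $\operatorname{diag}(1+\sigma_j,1)$. Also, for $n\ge1$ we have $g(\xi_{n-1})\ne g(\xi_{n-2})$ exactly when $n$ is one of the $n_j$. By induction,
$$x_n=(\xi_n,g(\xi_{n-1})),\qquad n\ge0,$$
and the updates occur exactly at the $n_j$. So there are arbitrarily long finite runs of ties. Lemma 2.1, applied to a tail of the sequence, shows that the convergence is Q-superlinear.

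On the other hand, for $n_j\le n<n_{j+1}$ we have $\xi_{n+1}\ge\xi_n\xi_{n_j-1}/2\ge\xi_n\xi_{n_j}$. Hence
$$|\log\xi_{n_{j+1}}|\le(2j+3)\,|\log\xi_{n_j}|,$$
which gives $\log|\log\xi_n|=O(\sqrt n\log n)$. Since $\|x_n\|\ge\xi_n$, the R-order is $1$.

Restarting from $(x_{n_j-1},x_{n_j})$ gives such sequences arbitrarily close to $0$. Both conclusions of Theorem 2.2 therefore fail for this $C^\infty$ system.
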